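# Soft spectral edges add: an error-free bound for sums of unitarily invariant random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft spectral edge of a Hermitian matrix is the point to the right of its spectrum at which the Stieltjes transform takes a prescribed value. Srivastava and Vershynin controlled it, up to a small loss, under random rank-one updates. We ask whether the soft edges of summands of arbitrary rank can be added, with no loss, to bound the expected largest eigenvalue of the sum. We show that they can when the summands are independent complex Hermitian matrices with unitarily invariant laws. Consequently, for arbitrary Hermitian $A_i$ and independent Haar unitaries $U_i$, the expected largest eigenvalue of $\sum_i U_iA_iU_i^*$ is at most the right edge of the free convolution of the empirical spectral distributions of the $A_i$. This holds in every dimension, with no error term and no assumption on the spectra. The proof goes through an uncertainty principle for Haar unitary bases, which is optimal up to an additive $1$.

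*Keywords:* Stieltjes transform, soft spectral edge, free convolution, Haar unitary matrices, uncertainty principle.

## 1. Introduction

### 1.1. The addition problem for soft edges

Let $A$ be an $n\times n$ Hermitian matrix and let $\phi>0$. The *soft spectral edge* $u_\phi(A)$ is the unique $u>\lambda_{\max}(A)$ such that
$$\operatorname{tr}(uI-A)^{-1}=\phi .$$
Since $u_\phi(0)=n/\phi$, we define the *shift* of $A$ by
$$r_\phi(A)=u_\phi(A)-n/\phi .$$
The shift lies between $\frac1n\operatorname{tr}A$ and $\lambda_{\max}(A)$, and it tends to $\frac1n\operatorname{tr}A$ as $\phi\to0$.

Building on [BSS], Srivastava and Vershynin [SV, Theorem 3.2] proved that
$$\mathbb E\,u_\phi(A+XX^T)\le u_\phi(A)+1+\varepsilon$$
when $X$ is isotropic and strongly regular and $\phi$ is small. Iteration then bounds the largest eigenvalue of a sample covariance matrix. Later versions of this method [CT, WL] reach sharp leading constants. They still use rank-one updates, and they leave lower-order errors.

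The increment $1$ above is, to first order in $\phi$, the expected shift of the update itself. This suggests a rule that makes sense for updates of any rank: charge each summand exactly its own shift. We ask *whether the total charge bounds the expected largest eigenvalue, with no error, for every dimension and every sensitivity $\phi$.*

### 1.2. Unitarily invariant updates

A random Hermitian matrix $H$ is *unitarily invariant* if $VHV^*$ has the law of $H$ for every fixed unitary $V$. For such updates the answer is yes.

**Theorem 1.1.** *Let $A$ be a fixed $n\times n$ Hermitian matrix. Let $H_1,\dots,H_N$ be independent unitarily invariant $n\times n$ Hermitian matrices with $\mathbb E\|H_i\|<\infty$. Then, for every $\phi>0$,*
$$\mathbb E\,\lambda_{\max}\Big(A+\sum_{i=1}^N H_i\Big)\le u_\phi(A)+\sum_{i=1}^N\mathbb E\,r_\phi(H_i).\tag{1.1}$$

### 1.3. The free edge

Let $\mu_A$ denote the empirical spectral distribution of $A$. The function $g\mapsto r_{ng}(A)$ is Voiculescu's $R$-transform of $\mu_A$, so optimizing (1.1) in $\phi$ produces the edge of a free convolution.

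**Corollary 1.2 (Free edge).** *Let $A_1,\dots,A_N$ be $n\times n$ Hermitian matrices, let $U_1,\dots,U_N$ be independent Haar unitaries, and put $H=\sum_iU_iA_iU_i^*$. Let $[e_-,e_+]$ be the convex hull of the support of $\mu_{A_1}\boxplus\dots\boxplus\mu_{A_N}$. Then*
$$e_-\le\mathbb E\,\lambda_{\min}(H)\le\mathbb E\,\lambda_{\max}(H)\le e_+ .\tag{1.2}$$
*If every $A_i$ is replaced by $A_i\otimes I_k$ and $k\to\infty$, the two expectations converge to $e_-$ and $e_+$.*

For example, let $n$ be even and $N\ge2$, and let each $A_i$ have eigenvalues $\pm1$ with equal multiplicities. Then $\mathbb E\lambda_{\max}(H)\le2\sqrt{N-1}$. The Ramanujan bound thus holds on average in every even dimension.

The extreme eigenvalues of $H$ have been studied extensively.

- Collins and Male [CM] proved convergence to the free edges in the absence of outliers. Quantitative versions, with error terms that vanish as $n\to\infty$, appear in [P, CGH].
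- For two summands with regular spectral edges, rigidity and the Tracy–Widom law were obtained in [BES, JP]. Large deviations were studied in [GM].
- For Gaussian matrices, bounds with no error term follow from the Slepian–Gordon inequalities [DS]. Collins and Yamagishi [CY] apply Gaussian comparison to matrix-valued GUE sums, with a finite-dimensional error.

The closest result is due to Marcus, Spielman and Srivastava [MSS]. They proved that shifts are subadditive for the *expected characteristic polynomial*. In particular, the largest root of $\mathbb E\det(xI-H)$ is at most $e_+$. This does not bound $\mathbb E\lambda_{\max}(H)$, which can be larger than that root. For the GUE with edge $2$, the root is about $2-2.34\,n^{-2/3}$, while the mean is about $2-1.77\,n^{-2/3}$. To our knowledge, (1.2) is new even for $N=2$.

### 1.4. Sample covariance matrices

For rotation-invariant complex vectors, Theorem 1.1 gives the Bai–Yin bounds with exact constants at every sample size.

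**Corollary 1.3.** *Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb C^n$ with unitarily invariant laws and $\mathbb EX_iX_i^*=I$. Put $\Sigma_N=\frac1N\sum_iX_iX_i^*$ and $y=n/N$.*

1. *If $\|X_i\|_2^2\le Kn$ almost surely, then $\mathbb E\lambda_{\max}(\Sigma_N)\le(1+\sqrt{Ky})^2$.*
2. *If $\mathbb E\|X_i\|_2^4\le Kn^2$ and $Ky<1$, then $\mathbb E\lambda_{\min}(\Sigma_N)\ge(1-\sqrt{Ky})^2$.*

### 1.5. An uncertainty principle for random bases

We derive Theorem 1.1 from a statement about vectors. For a probability vector $\rho\in\mathbb R^n$, define
$$\operatorname{size}(\rho)=\Big(\sum_{k=1}^n\sqrt{\rho(k)}\Big)^2 .$$
This is at most the cardinality of the support of $\rho$, with equality when $\rho$ is uniform on its support.

**Theorem 1.4 (Uncertainty principle).** *Let $U_1,\dots,U_N$ be independent Haar unitaries. Let $\Psi$ be a random unit vector in $\mathbb C^n$, which may depend on them in any way. Put $\rho_i(k)=\mathbb E|\langle\Psi,U_ie_k\rangle|^2$. Then*
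$$\sum_{i=1}^N\big(n-\operatorname{size}(\rho_i)\big)\le n.\tag{1.3}$$

For two bases this reads $\operatorname{size}(\rho_1)+\operatorname{size}(\rho_2)\ge n$. It is a stable analogue, for Haar bases, of Tao's inequality $|\operatorname{supp}f|+|\operatorname{supp}\hat f|\ge p+1$ on a cyclic group of prime order $p$ [T].

### 1.6. Optimality and scope

By the last assertion of Corollary 1.2, no bound that depends only on $\mu_{A_1},\dots,\mu_{A_N}$ can improve (1.2).

The right side of (1.3) cannot be lowered below $n-1$. Indeed, choose $k_i\in\{1,\dots,n\}$ with $\sum_i(n-k_i)=n-1$. The spans of the first $k_i$ columns of the $U_i$ have a common unit vector $\Psi$, and for this vector $\operatorname{size}(\rho_i)\le k_i$.

Our proof uses the complex field, and we make no claim about Haar orthogonal matrices. Also, the left side of (1.1) is the true edge of the sum. We do not prove the same inequality with the soft edge of the sum in its place.

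### 1.7. The argument: Replacing the barrier by a random spike

Let $v$ be uniform on the unit sphere of $\mathbb C^n$. For $\theta>0$, define the *spiked edge*
$$s_\theta(A)=\mathbb E\,\lambda_{\max}(A+\theta vv^*).$$
In large dimension, a spike of strength $\theta=n/\phi$ creates an outlier near $u_\phi(A)$ [BN]. We use $s_\theta$ as a substitute for the soft edge because it is exactly subadditive.

The substitution has a cost, since our estimate allows $s_\theta(A)$ to exceed $u_\phi(A)$. It also has a benefit, since the spike raises the largest eigenvalue of the sum and we do not need that increase. We bound the cost for each summand by an explicit fraction of the benefit. The fractions turn out to be the numbers $1-\operatorname{size}(\rho_i)/n$. When they add up to one, a single spike pays for all the summands, and this is what forces (1.3).

### 1.8. Organization of the paper

Section 2 proves that spiked edges are subadditive, and Section 3 compares them with soft edges. Section 4 combines these two facts to prove the results stated above. A standard limit theorem for Young tableaux is proved in the Appendix.

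## 2. The spiked edge

From now on, $U_1,U_2,\dots$ are independent Haar unitaries, and $v$ is independent of them.

**Theorem 2.1 (Subadditivity).** *For Hermitian matrices $B_1,\dots,B_N$ and $\theta>0$,*
$$\mathbb E\,\lambda_{\max}\Big(\sum_{i=1}^NU_iB_iU_i^*+\theta vv^*\Big)-\theta\le\sum_{i=1}^N\big(s_\theta(B_i)-\theta\big).$$

This follows from an inequality for three summands.

**Proposition 2.2.** *If $H_1,H_2,H_3$ are independent, bounded and unitarily invariant, then*
$$\mathbb E\lambda_{\max}(H_1+H_2+H_3)+\mathbb E\lambda_{\max}(H_2)\le\mathbb E\lambda_{\max}(H_1+H_2)+\mathbb E\lambda_{\max}(H_2+H_3).$$

*Proof of Theorem 2.1.* There is equality for $N=1$. For the induction step, apply Proposition 2.2 to $H_1=\sum_{i<N}U_iB_iU_i^*$, $H_2=\theta vv^*$ and $H_3=U_NB_NU_N^*$, and use $\lambda_{\max}(H_2)=\theta$. ∎

We claim no novelty for Proposition 2.2. It combines the path-crossing argument of last passage percolation with the tableau description of $\lambda_{\max}$ of a sum, used for two summands by Collins, Lee and Śniady [CLS].

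For a word $x$ over $\{1,\dots,n\}$, let $L(x)$ be the length of its longest weakly increasing subsequence.

**Lemma 2.3 (Crossing).** *For any words $x,y,z$, one has $L(xyz)+L(y)\le L(xy)+L(yz)$.*

*Proof.* Let $y$ occupy positions $a+1,\dots,b$ of $xyz$. Fix longest weakly increasing subsequences $P$ of $xyz$ and $Q$ of $y$. For $a\le c\le b$, let $P^-(c)$ be the last letter of $P$ in a position at most $c$, and let $P^+(c)$ be its first letter in a position greater than $c$. When no such letter exists, use $-\infty$ and $+\infty$ respectively. Define $Q^\pm(c)$ in the same way.

Take the smallest $c\in[a,b]$ with $P^-(c)\le Q^+(c)$. It exists because $Q^+(b)=+\infty$. We claim that also $Q^-(c)\le P^+(c)$. This is clear if $c=a$. Otherwise, by minimality,
$$Q^-(c)\le Q^+(c-1)<P^-(c-1)\le P^+(c).$$
We may therefore exchange the parts of $P$ and $Q$ after position $c$. This gives weakly increasing subsequences of $xy$ and of $yz$, with the same total length as $P$ and $Q$. ∎

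The *row word* of a Young tableau lists its rows from bottom to top, each from left to right.

**Lemma 2.4 (Tableaux).** *Let $a_1,\dots,a_r\in[0,\infty)^n$ have nonincreasing coordinates. For an integer $k\geq 1$, let $x_1,\dots,x_r$ be the row words of independent uniformly random semistandard tableaux with entries in $\{1,\dots,n\}$ and shapes $\lfloor ka_1\rfloor,\dots,\lfloor ka_r\rfloor$. Then*
$$\lim_{k\to\infty}\frac1k\,\mathbb E\,L(x_1\cdots x_r)=\mathbb E\,\lambda_{\max}\Big(\sum_{i=1}^rU_i\operatorname{diag}(a_i)U_i^*\Big).$$

*Proof of Proposition 2.2.* By conditioning, we may assume that the three spectra are deterministic. Adding multiples of $I$ does not affect the inequality, so we may also assume that they are nonnegative. Apply Lemma 2.3 to the corresponding random words $x_1,x_2,x_3$. Take expectations, divide by $k$, and apply Lemma 2.4 to each of the four terms. ∎

## 3. The soft edge

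We now bound the amount by which the spiked edge can exceed the soft edge.

**Theorem 3.1 (Spiked edge versus soft edge).** *Let $B$ be Hermitian with eigenvalues $b_1\ge\dots\ge b_n$, and let $\phi>0$. Put*
$$\theta=\frac n\phi,\qquad u=u_\phi(B),\qquad h_k=\frac1{u-b_k},\qquad S=\sum_{k=1}^nh_k^2 .$$
*Then*
$$s_\theta(B)\le u+\Big(1-\frac{\phi^2}{nS}\Big)\frac{h_1}{S}.$$

The statement is invariant under scaling, so we assume that $h_1=1$. Then $0<h_k\le1$ for all $k$, and $\sum_kh_k=\phi$. We also take $B$ diagonal.

Write $w_k=|v_k|^2=\xi_k/\sum_l\xi_l$, where the $\xi_k$ are independent standard exponential variables. For $f,f'\in\mathbb R^n$ put $\langle f\rangle=\sum_kw_kf_k$, and let $\operatorname{Cov}_w$ and $\operatorname{Var}_w$ refer to the weights $w$. Thus
$$\operatorname{Cov}_w(f,f')=\frac12\sum_{k,l}w_kw_l(f_k-f_l)(f'_k-f'_l).\tag{3.1}$$

Write $\lambda_{\max}(B+\theta vv^*)=u+\delta$, so that $-1<\delta\le\theta-1$ almost surely. The secular equation for a rank-one perturbation says that $\delta$ is the unique solution in $(-1,\infty)$ of
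$$\langle g\rangle=\gamma,\qquad\text{where}\quad g_k=\frac{h_k}{1+\delta h_k},\quad\gamma=\frac1\theta=\frac\phi n.\tag{3.2}$$

We will integrate by parts against the functions
$$\zeta_k(\delta)=\begin{cases}h_k+\delta h_k(1-h_k),&-1<\delta\le0,\\[2pt](1+\delta)g_k,&\delta\ge0.\end{cases}$$
The identity
$$(1+\delta)g_k=h_k+\delta h_k(1-h_k)-\frac{\delta^2h_k^2(1-h_k)}{1+\delta h_k}$$
shows that $\zeta_k$ is continuously differentiable and that
$$(1+\delta)g_k\le\zeta_k(\delta)\le h_k+\delta h_k(1-h_k)\qquad\text{for all }\delta>-1.\tag{3.3}$$

**Lemma 3.2 (Integration by parts).** *Let $Y=\operatorname{Cov}_w(\zeta'(\delta),g)/\langle g^2\rangle$. Then $S\,\mathbb E\delta\le\mathbb EY$.*

*Proof.* Put $f_k=\zeta_k(\delta)-\gamma(1+\delta)$. By (3.3) and (3.2),
$$\sum_k\xi_kf_k\ge(1+\delta)\sum_k\xi_k(g_k-\gamma)=0$$
and
$$\sum_kf_k\le\phi+\delta(\phi-S)-\phi(1+\delta)=-S\delta .$$
Hence $S\delta\le\sum_k(\xi_k-1)f_k$.

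Implicit differentiation of $\sum_k\xi_k(g_k-\gamma)=0$ gives
$$\xi_k\frac{\partial\delta}{\partial\xi_k}=\frac{w_k(g_k-\gamma)}{\langle g^2\rangle}.$$
The absolute value of this quantity is at most $2/\gamma$, because $w_kg_k\le\gamma$ and $\langle g^2\rangle\ge\gamma^2$. The functions $f_k$ and $\zeta_k'$ are bounded on the range of $\delta$. We may thus use the identity $\mathbb E(\xi_k-1)f=\mathbb E\,\xi_k\,\partial f/\partial\xi_k$ for the exponential law, which yields
$$S\,\mathbb E\delta\le\mathbb E\sum_k\frac{w_k(\zeta_k'(\delta)-\gamma)(g_k-\gamma)}{\langle g^2\rangle}=\mathbb EY.$$
The last step uses $\langle g\rangle=\gamma$. ∎

The two branches of $\zeta_k$ were chosen so that $Y$ has a bound in which $\delta$ does not appear.

**Lemma 3.3 (Pointwise bound).** *Almost surely, $Y\le1-\langle h\rangle^2/\langle h^2\rangle$.*

*Proof.* Suppose first that $\delta\le0$. Then $\zeta_k'=h_k(1-h_k)$, so
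$$(\zeta_k'-\zeta_l')(g_k-g_l)=(h_k-h_l)^2\,\frac{1-h_k-h_l}{(1+\delta h_k)(1+\delta h_l)}.$$
The fraction is at most $1$, since
$$1-h_k-h_l\le(1-h_k)(1-h_l)\le(1+\delta h_k)(1+\delta h_l).$$
By (3.1), $\operatorname{Cov}_w(\zeta',g)\le\operatorname{Var}_w(h)$. Since $\langle g^2\rangle\ge\langle h^2\rangle$, the claim follows.

Now suppose that $\delta\ge0$. Then $\zeta_k'=g_k-(1+\delta)g_k^2$, so
$$(\zeta_k'-\zeta_l')(g_k-g_l)=(g_k-g_l)^2\big(1-(1+\delta)(g_k+g_l)\big)\le(g_k-g_l)^2 .$$
Therefore $Y\le1-\langle g\rangle^2/\langle g^2\rangle$. Keep $w$ fixed and put $g_k(t)=h_k/(1+th_k)$. By the Cauchy–Schwarz inequality,
$$\frac d{dt}\log\frac{\langle g(t)\rangle^2}{\langle g(t)^2\rangle}=2\Big(\frac{\langle g(t)^3\rangle}{\langle g(t)^2\rangle}-\frac{\langle g(t)^2\rangle}{\langle g(t)\rangle}\Big)\ge0 .$$
Comparing $t=\delta$ with $t=0$ completes the proof. ∎

*Proof of Theorem 3.1.* We have $\mathbb Ew_k=1/n$. The Cauchy–Schwarz inequality gives
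$$\mathbb E\frac{\langle h\rangle^2}{\langle h^2\rangle}\ge\frac{(\mathbb E\langle h\rangle)^2}{\mathbb E\langle h^2\rangle}=\frac{\phi^2}{nS}.$$
Lemmas 3.2 and 3.3 now yield $S\,\mathbb E\delta\le1-\phi^2/(nS)$. Since $s_\theta(B)=u+\mathbb E\delta$ and $h_1=1$, this is the assertion. ∎

## 4. The largest eigenvalue

We first reduce Theorem 1.1 to the uncertainty principle. The link is the duality between the barrier function and the square-root regularizer, which appears in [ALO].

*Proof of Theorem 1.1.* Conjugating $A$ by an independent Haar unitary does not change the law of the spectrum of the sum. We may therefore treat $A$ as one more invariant summand. After conditioning on all the spectra, it suffices to prove that
$$\mathbb E\lambda_{\max}(H)\le\frac n\phi+\sum_ir_\phi(A_i),\qquad H=\sum_iU_iA_iU_i^*,\tag{4.1}$$
for any finite family of real diagonal matrices $A_i=\operatorname{diag}(a_i)$.

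Let $\Psi$ be a measurably chosen unit top eigenvector of $H$, and define $\rho_i$ as in Theorem 1.4. Then $\mathbb E\lambda_{\max}(H)=\sum_i\rho_i\cdot a_i$. With $u=u_\phi(A_i)$, the Cauchy–Schwarz inequality gives
$$\operatorname{size}(\rho_i)\le\sum_k\rho_i(k)\big(u-a_i(k)\big)\sum_k\frac1{u-a_i(k)}=\phi\,(u-\rho_i\cdot a_i).$$
Equivalently,
$$\rho_i\cdot a_i\le r_\phi(A_i)+\frac{n-\operatorname{size}(\rho_i)}\phi .$$
Summing over $i$ and applying (1.3) proves (4.1). ∎

*Proof of Theorem 1.4.* Put $p(\rho)=1-\operatorname{size}(\rho)/n\geq 0$, and suppose that $\sum_ip(\rho_i)>1$. After a fixed permutation of the columns of each $U_i$, we may assume that every $\rho_i$ is nonincreasing.

**Step 1: Normalization.** The function $p$ is continuous and vanishes at the uniform vector. Hence there is $\varepsilon\in(0,1)$ such that the vectors $\sigma_i(k)=(1-\varepsilon)\rho_i(k)+\varepsilon/n$ satisfy
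$$\sum_ip_i=1,\qquad p_i:=p(\sigma_i).$$
Each $\sigma_i$ is positive and nonincreasing. The largest eigenvalue of a matrix dominates both its quadratic form at $\Psi$ and its normalized trace. Averaging these two bounds, we get for all fixed $c_1,\dots,c_N\in\mathbb R^n$
$$\mathbb E\,\lambda_{\max}\Big(\sum_iU_i\operatorname{diag}(c_i)U_i^*\Big)\ge\sum_i\sigma_i\cdot c_i.\tag{4.2}$$

**Step 2: Test matrices.** Define
$$h_i(k)=\frac{n\sqrt{\sigma_i(k)}}{\sum_l\sqrt{\sigma_i(l)}},\qquad b_i(k)=-\frac1{h_i(k)},\qquad B_i=\operatorname{diag}(b_i).$$
Each $b_i$ is negative and nonincreasing. Since $\sum_kh_i(k)=n$, we have $u_n(B_i)=0$. Moreover, with $S_i=\sum_kh_i(k)^2$,
$$S_i=\frac n{1-p_i},\qquad\sigma_i(k)=\frac{h_i(k)^2}{S_i},\qquad\sigma_i\cdot b_i=p_i-1 .$$
Write $t_i=\mathbb E\lambda_{\max}(B_i+vv^*)$ and $t=\sum_it_i$. Theorem 3.1 with $\phi=n$ and $\theta=1$ gives
$$t_i\le p_i\,\sigma_i(1)\,|b_i(1)|.\tag{4.3}$$

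**Step 3: Adding one spike.** Let
$$M=\mathbb E\lambda_{\max}\Big(\sum_iU_iB_iU_i^*+vv^*\Big).$$
By Theorem 2.1, $M\le1-N+t$.

For a lower bound, fix $j$ and absorb the spike into the $j$th summand. The matrix $U_jB_jU_j^*+vv^*$ is unitarily invariant and independent of the other summands. It can therefore be replaced by $U_j\operatorname{diag}(b')U_j^*$, where $b'$ is the nonincreasing spectrum of $B_j+vv^*$ and is independent of all the $U_i$.

We have $b'(k)\ge b_j(k)$ for every $k$, and $\mathbb Eb'(1)=t_j$. Applying (4.2) conditionally on $b'$ gives
$$M\ge\sum_i\sigma_i\cdot b_i+\sigma_j(1)\big(t_j-b_j(1)\big)=1-N+\sigma_j(1)\big(t_j+|b_j(1)|\big).$$
Comparing the two bounds on $M$, we obtain
$$\sigma_j(1)\big(t_j+|b_j(1)|\big)\le t\qquad\text{for every }j.\tag{4.4}$$

**Step 4: Contradiction.** The left side of (4.4) is positive, since $t_j\ge b_j(1)+1/n$. Thus $t>0$, and the set $J=\{j:t_j>0\}$ is nonempty. For $j\in J$, inequality (4.3) forces $p_j>0$. Then (4.3) and (4.4) give
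$$t_j<p_j\,\sigma_j(1)\big(t_j+|b_j(1)|\big)\le p_j\,t .$$
Consequently
$$t\le\sum_{j\in J}t_j<t\sum_jp_j=t,$$
which is impossible. ∎

*Proof of Corollary 1.2.* Replacing $A_i$ by $-A_i$ exchanges the two edges, so we consider only $e_+$. For $g>0$ put
$$\mathcal K(g)=\frac1g+\sum_ir_{ng}(A_i).$$
This function is real analytic on $(0,\infty)$. Theorem 1.1 gives $\mathbb E\lambda_{\max}(H)\le\inf\mathcal K$.

Let $G(x)=\int(x-s)^{-1}d\mu(s)$, where $\mu=\mu_{A_1}\boxplus\dots\boxplus\mu_{A_N}$. The additivity of the $R$-transform [V1] says that $\mathcal K(G(x))=x$ for all large $x$. The function $G$ is positive and real analytic on $(e_+,\infty)$, so the identity holds on this whole interval. Letting $x\downarrow e_+$ gives $\inf\mathcal K\le e_+$, and (1.2) follows.

Replacing each $A_i$ by $A_i\otimes I_k$ does not change $\mu$. As $k\to\infty$, the empirical spectral distribution of $H$ converges weakly in probability to $\mu$ ([V2]; see [AGZ, Section 5.4]). Since $\|H\|$ is uniformly bounded, $\liminf_k\mathbb E\lambda_{\max}(H)\ge e_+$. Together with (1.2), this proves the convergence. ∎

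**Remark.** The proof also recovers the variational formula $e_+=\inf\mathcal K$. Formulas of this kind for free operators are known; see Lehner [L].

*Proof of Corollary 1.3.* For real $t$, the number $u=u_\phi(tvv^*)$ solves $(n-1)/u+1/(u-t)=\phi$. In terms of $r=u-n/\phi$, this reads $r(n-\phi t)=t-\phi r^2$. Hence
$$r_\phi(tvv^*)\le\frac t{n-\phi t}\qquad\text{whenever }\phi t<n.\tag{4.5}$$

(1) Put $T_i=\|X_i\|_2^2$, so that $\mathbb ET_i=n$. If $\phi K<1$, then (4.5) gives $\mathbb E\,r_\phi(X_iX_i^*)\le1/(1-\phi K)$. By Theorem 1.1,
$$N\,\mathbb E\lambda_{\max}(\Sigma_N)\le\inf_{0<\phi<1/K}\Big(\frac n\phi+\frac N{1-\phi K}\Big)=\big(\sqrt N+\sqrt{Kn}\big)^2 .$$

(2) By (4.5) and the Cauchy–Schwarz inequality,
$$-\mathbb E\,r_\phi(-X_iX_i^*)\ge\mathbb E\frac{T_i}{n+\phi T_i}\ge\frac{(\mathbb ET_i)^2}{\mathbb E\,T_i(n+\phi T_i)}\ge\frac1{1+\phi K}.$$
Theorem 1.1, applied to the matrices $-X_iX_i^*$, now gives
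$$N\,\mathbb E\lambda_{\min}(\Sigma_N)\ge\sup_{\phi>0}\Big(\frac N{1+\phi K}-\frac n\phi\Big)=\big(\sqrt N-\sqrt{Kn}\big)^2 .\qquad∎$$

## Appendix: Proof of Lemma 2.4

This is the semiclassical limit of tensor products [He, CS]. We use three facts about the Robinson–Schensted insertion tableau $P(x)$ of a word $x$; see [F, Chapters 1–5].

- The tableau $P(x)$ has the same content as $x$.
- Its first row has length $L(x)$.
- Fix shapes $\nu_1,\dots,\nu_r$ and a tableau $V$. The number of tuples of semistandard tableaux of these shapes whose row words satisfy $P(x_1\cdots x_r)=V$ depends only on the shape of $V$. This is the Littlewood–Richardson rule.

Let $\nu_i=\lfloor ka_i\rfloor$, and let $\kappa$ be the random shape of $P(x_1\cdots x_r)$. For a shape $\nu$ with at most $n$ rows, let $\chi_\nu(t)$ be the Schur polynomial of $\nu$ evaluated at $(e^{\mathrm it_1},\dots,e^{\mathrm it_n})$, divided by its value at $t=0$. This is the characteristic function of the content of a uniformly random tableau of shape $\nu$.

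By the third fact, $P(x_1\cdots x_r)$ is uniform given its shape. Contents add under concatenation, so
$$\mathbb E\,\chi_\kappa(t)=\prod_{i=1}^r\chi_{\nu_i}(t).\tag{A.1}$$

For $a\in\mathbb R^n$ and a Haar unitary $U$, put
$$\Phi_a(t)=\mathbb E\exp\big(\mathrm i\operatorname{tr}(\operatorname{diag}(t)\,U\operatorname{diag}(a)U^*)\big).$$
Let $\omega=(n-1,\dots,1,0)$. The Weyl character formula and the Harish-Chandra integral formula [HC] give, for $t$ near $0$,
$$\chi_\nu(t)=\Phi_{\nu+\omega}(t)\,D(t),\qquad D(t)=\prod_{j<l}\frac{\mathrm i(t_j-t_l)}{e^{\mathrm it_j}-e^{\mathrm it_l}}.$$
Here $D$ extends continuously to a neighborhood of $0$, with $D(0)=1$. Evaluating (A.1) at $t/k$, we find that for every $t\in\mathbb R^n$,
$$\mathbb E\,\Phi_{(\kappa+\omega)/k}(t)=D(t/k)^{r-1}\prod_i\Phi_{(\nu_i+\omega)/k}(t)\longrightarrow\prod_i\Phi_{a_i}(t)\qquad(k\to\infty).$$

The left side is the characteristic function, at $\operatorname{diag}(t)$, of the unitarily invariant matrix with random spectrum $(\kappa+\omega)/k$. The limit is the characteristic function of $\sum_iU_i\operatorname{diag}(a_i)U_i^*$ at the same point. By invariance, the convergence holds at every Hermitian argument. Lévy's continuity theorem then gives convergence in law of the matrices, and hence of their largest eigenvalues.

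Finally, $\kappa(1)=L(x_1\cdots x_r)\le k\sum_ia_i(1)$. The largest eigenvalues are therefore uniformly bounded, and their expectations converge. ∎
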